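# The Sharp Sample Size of Monte-Carlo Compressive Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many random queries Monte-Carlo Compressive Optimization needs for its empirical surrogate to keep the maximum. The known guarantee is a union bound over the $2^N$ strings. We prove upper and lower bounds, instance by instance and uniformly in the confidence level, for every sketch made of patterns on at most $k$ bits. Under regularity conditions, which hold for all compressible objectives with fixed rules and positive rewards, the sample size is $1+o(1)$ times the square of an explicit Gaussian quantile. For these objectives and nearest-neighbor sketches, the known guarantee always has order $N^4$. We show that the true order is $N^2\ln N$, $N^3$ or $N^4$, and give a finite criterion that decides which. We also compute the exact gain from thresholding on an example.

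## Introduction

When an objective is expensive to evaluate, the cost of optimizing it is the number of queries. Chevalier, Yamaguchi, Roga and Takeoka [1] proposed Monte-Carlo Compressive Optimization (MCCO) for this situation. The method evaluates the objective on random strings of $\{0,1\}^N$, compresses the values with a sketch, and maximizes the resulting surrogate. Their main theorem gives a sample size that suffices to preserve the maximum. It provides no lower bound, and their simulations show that it is conservative.

The union bound behind that theorem is also the classical tool for sample average approximation [2]. Recent works give worst-case rates, up to constants, for integer stochastic optimization [3] and for learning polynomial surrogates uniformly [4]. The closest instance-dependent result is due to Katz-Samuels, Jain, Karnin and Jamieson [5]. For linear bandits with Gaussian noise, they replace the union bound by a Gaussian width of gap-normalized differences, and we borrow this quantity from them.

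However, MCCO has no external Gaussian noise. Its fluctuations come from the objective itself, so a Gaussian description has to be proved. General approximation theorems for maxima [6] need, in the worst case, more samples than the cube of the logarithm of the number of competitors, here $N^3$. Those for convex sets [7,8] need a sample size superlinear in the dimension of the sketch, which can be $N^k$. Yet MCCO can succeed with order $N\ln N$ samples.

In this work, we prove that the sample size for failure probability $\delta$ is
$$n^*(\delta)=(1+o(1))\,q(\delta)^2,$$
where $q(\delta)$ is a quantile of a Gaussian maximum. Two facts lead to this formula. Parseval's identity forces the natural scale of the problem to be at least $N\ln(N/\delta)$. In suitable coordinates, a slightly smoothed sketch is already nearly Gaussian at that scale, whatever its dimension.

The Methods fix the setting. The Theoretical Analysis states the formula with its hypotheses and applies it to thresholding and to compressible objectives. The Discussion describes its limits. The Supplementary Information proves the Gaussian comparison (Section 1), the estimates on structured sketches (Section 2) and the result on thresholding (Section 3).

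## Methods

### The sample size of the algorithm

Expectations and norms on $\{0,1\}^N$ refer to the uniform measure. We write $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$ and $\hat f(A)=\mathbb E[f\chi_A]$. Throughout, $0<\delta\le1/4$ and $L=\ln(1/\delta)$.

Let $f$ be a real objective, $\Phi$ a sketch matrix, and $g^x$ the $x$-th column of $\Phi^T\Phi$. Given independent uniform strings $s_1,\dots,s_n$, the surrogate and the empirical surrogate are
$$F(x)=\mathbb E_s[f(s)g^x(s)],\qquad \tilde F_n(x)=\frac1n\sum_{j=1}^nf(s_j)g^x(s_j).$$
Problem II of Ref. [1] is the maximization of $\tilde F_n$. We always assume that $F$ has a unique maximizer $x^*$. Ref. [1] assumes in addition that $x^*$ maximizes $f$. For $x\ne x^*$, put
$$\Delta_x=f\,(g^{x^*}-g^x),\qquad \Theta_x=\mathbb E\Delta_x>0,\qquad I_x=\{i:x_i\ne x_i^*\}.$$

**Definition 1** (Sample size). A sample *fails* if $x^*$ is not the unique maximizer of $\tilde F_n$. We denote by $n^*(\delta)$ the least positive integer such that the failure probability is at most $\delta$ for all $n\ge n^*(\delta)$.

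Theorem 1 of Ref. [1] states that $n^*(\delta)\le\lceil n_{\rm UB}\rceil$, where
$$n_{\rm UB}=\Big(\frac{2\nu^2}{\Theta_{\min}^2}+\frac{2M}{3\Theta_{\min}}\Big)(N\ln2+L).\tag{1}$$
Here $\Theta_{\min}=\min_x\Theta_x$, $\nu^2=\max_x\mathbb E\Delta_x^2$ and $M=\max_x\|\Delta_x-\Theta_x\|_\infty$.

### Structured sketches and compressible objectives

A *structured sketch of order $k$* is given by any finite family of windows $W\subseteq\{1,\dots,N\}$ with $|W|\le k$. Its rows are the indicators of all patterns on all windows, so that
$$g^x(s)=\sum_W\mathbf 1\{x_W=s_W\}=\sum_Ac_A\chi_A(x)\chi_A(s),\qquad c_A=\sum_{W\supseteq A}2^{-|W|}.$$
The *degree* of bit $i$ is $d_i=c_{\{i\}}$. It is positive because $x^*$ is unique, and
$$c_A\le d_i\quad(i\in A),\qquad \sum_{A\ni i}c_A\le2^{k-1}d_i.\tag{2}$$
The sketch is *$K$-balanced* if $\max_i d_i\le K\min_i d_i$. The *$k$-uplet sketch*, whose windows are all intervals of length $k$, is $k$-balanced. The sketch on all $k$-subsets is $1$-balanced.

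A *compressible objective* is specified by finitely many rules, each a word over $\{0,1,*\}$ with a reward. The value $f(x)$ is the total reward of all matches of these words in $x$. We keep the rules fixed as $N$ grows, and take positive rewards, as in the experiments of Ref. [1].

## Theoretical Analysis

In this section, we compare the sampled gaps with Gaussian ones and deduce the sample size.

### Gaussian description of the gaps

For a random variable $V$, let $Q_V(\delta)=\min\{r:P(V>r)\le\delta\}$. We write $z(\delta)$ for this quantile of a standard normal variable, $\varphi$ for the normal density, and $\xi$ for a standard Gaussian vector.

**Definition 2** (Gaussian quantities). Let $(\Gamma_x)$ be centered Gaussian with the covariance of $(\Delta_x)$. We set
$$q(\delta)=Q_V(\delta),\qquad V=\max_{x\ne x^*}(\Gamma_x/\Theta_x)_+ .$$
For a structured sketch, let $\Gamma^0_x=\|f\|_2\sum_Ac_A(\chi_A(x)-\chi_A(x^*))\xi_A$ and
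$$w=\mathbb E\max_{x\ne x^*}(\Gamma_x^0/\Theta_x)_+,\qquad \rho^2=\max_{x\ne x^*}\operatorname{Var}(\Gamma^0_x)/\Theta_x^2 .$$

We use three standard facts [9]. Let $V$ be the maximum of a finite centered Gaussian family whose largest standard deviation is $v$.

- **(G1)** $P(\pm(V-\mathbb EV)>vr)\le e^{-r^2/2}$ for $r\ge0$, so $|Q_V(\delta)-\mathbb EV|\le v\sqrt{2L}$. Since also $Q_V(\delta)\ge vz(\delta)$, we have $Q_V(\delta)\asymp\mathbb EV+v\sqrt L$.
- **(G2)** $|Q_V(\alpha)-Q_V(\alpha')|\le v|z(\alpha)-z(\alpha')|$ for $\alpha,\alpha'\in(0,1)$, by Gaussian isoperimetry.
- **(G3)** $\mathbb EV$ does not decrease when the variances of all pairwise differences increase (Sudakov–Fernique). In particular, it is monotone in the covariance.

A *representation* consists of a centered random vector $X=X(s)$ and vectors $u_x$ such that $\langle u_x,X\rangle=1-\Delta_x/\Theta_x$ for $x\ne x^*$. We put
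$$u_{x^*}=0,\qquad h(y)=\max_x\langle u_x,y\rangle,\qquad \ell=\max_x|u_x|.$$
The function $h$ is subadditive and positively homogeneous. Let $Z_n=n^{-1/2}\sum_jX(s_j)$, and let $Z$ be centered Gaussian with the covariance of $X$. Then
$$\text{the sample fails}\iff h(Z_n)\ge\sqrt n,\qquad\qquad q(\delta)=Q_{h(Z)}(\delta).\tag{3}$$

**Proposition 1.** For all $C_0\ge1$ and $\epsilon>0$, there is $\Lambda_0\ge1$ with the following property. Let $\Lambda\ge\Lambda_0$, let $X'$ be an independent copy of $X$, and suppose that

- (a) $\mathbb E\langle X,u\rangle^2\le C_0$ and $\mathbb E\langle X,u\rangle^4\le C_0\sqrt\Lambda$ for all unit vectors $u$;
- (b) $\|\langle X,X'\rangle\|_j\le C_0\,j\sqrt\Lambda$ for all integers $j\ge2$;
- (c) $\mathbb E\langle X,X'\rangle^3\le C_0\Lambda$.

Then, with $n_0=\Lambda\max(\Lambda_0,L/C_0)$,
$$\big|\sqrt{n^*(\delta)}-q(\delta)\big|\le\epsilon\big(\mathbb Eh(\xi)+\ell\sqrt L\big)+\sqrt{n_0}+1 .$$

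*Proof.* See the Supplementary Information, Section 1. ∎

For a structured sketch, we choose the representation as follows. Rescale $f$ so that $\|f\|_2=1$, which changes none of $n^*,q,w,\rho$. For nonempty $A$ with $c_A>0$, let
$$b_A=\frac{c_A}{\min_{i\in A}d_i}\le1,\qquad Y_A=\sqrt{b_A}\,f\chi_A,\qquad v_{x,A}=\frac{c_A}{\sqrt{b_A}}\big(\chi_A(x)-\chi_A(x^*)\big).\tag{4}$$
Since $\langle v_x,Y\rangle=-\Delta_x$, we may take $X=Y-\mathbb EY$ and $u_x=v_x/\Theta_x$. The weights $b_A$ are large enough to keep $\mathbb Eh(\xi)$ of order $w$, and small enough to allow $\Lambda=N$. The next two lemmas make this precise. Define
$$\bar w=2\|f\|_2\,\mathbb E\max_{x\ne x^*}\frac{\big(\sum_{i\in I_x}d_i\xi_i\big)_+}{\Theta_x},\qquad \bar\rho=2\|f\|_2\max_{x\ne x^*}\frac{\big(\sum_{i\in I_x}d_i^2\big)^{1/2}}{\Theta_x}.$$

**Lemma 1.** With positive constants depending only on $k$,
$$c\sqrt{N\ln N}\le\bar w\le w\le\mathbb Eh(\xi)\le C\bar w,\qquad c\sqrt N\le\bar\rho\le\rho\le\ell\le C\bar\rho .$$

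**Lemma 2.** If $\|f\|_\infty\le B\|f\|_2$, conditions (a)–(c) hold with $\Lambda=N$ and a constant $C_0$ depending only on $k$ and $B$. If the sketch is also $K$-balanced, then for all $\eta\in(0,1)$,
$$|q(\delta)-w|\le C_{k,B,K}\big(\eta w+\eta^{-1}\rho\sqrt L\big).\tag{5}$$

Both lemmas are proved in the Supplementary Information, Section 2.

### The sample size that preserves the maximum

The following theorem replaces equation (1) by a two-sided estimate.

**Theorem 1.** For all $k$, $B$ and $\epsilon>0$, there is $N_0$ such that the following holds for $N\ge N_0$. For every structured sketch of order $k$, every $f$ with $\|f\|_\infty\le B\|f\|_2$ whose surrogate has a unique maximizer, and every $\delta\le1/4$,
$$\big|\sqrt{n^*(\delta)}-q(\delta)\big|\le\epsilon\big(w+\rho\sqrt L\big).$$

*Proof.* Apply Proposition 1 to the representation (4), with $\Lambda=N$ and with $C_0\ge\epsilon^{-2}$ large enough for Lemma 2. Then $\sqrt{n_0}\le\sqrt{\Lambda_0N}+\epsilon\sqrt{NL}$. Lemma 1 gives
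$$\mathbb Eh(\xi)+\ell\sqrt L\le C_k(w+\rho\sqrt L),\qquad \sqrt{NL}\le C_k\rho\sqrt L .$$
It also gives $\sqrt{\Lambda_0N}+1\le\epsilon w$ for large $N$. The total error is at most $C'_k\epsilon(w+\rho\sqrt L)$, and we rename $\epsilon$. ∎

**Corollary 1.** Let $N\to\infty$ along instances of Theorem 1 with $K$-balanced sketches, where $k,B,K$ are fixed and $\delta$ may vary. Suppose that one of the following holds:

- (i) for some fixed $\gamma>0$, a string $x$ attaining $\rho$ satisfies $\operatorname{Var}\Delta_x\ge\gamma\|f\|_2^2\|g^{x^*}-g^x\|_2^2$;
- (ii) $\rho\sqrt L=o(w)$.

Then
$$n^*(\delta)=(1+o(1))\,q(\delta)^2\asymp w^2+\rho^2L.\tag{6}$$
In case (ii), moreover, $n^*(\delta)=(1+o(1))w^2$.

*Proof.* In case (i), $q(\delta)\ge\sqrt\gamma\,\rho z(\delta)\ge c\rho\sqrt L$. Equation (5) with a small fixed $\eta$ then gives $q(\delta)\asymp w+\rho\sqrt L$. In case (ii), equation (5) gives $q(\delta)/w\to1$. In both cases, Theorem 1 concludes. ∎

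A Gaussian union bound gives
$$q(\delta)^2\le2(N\ln2+L)\max_x\frac{\operatorname{Var}\Delta_x}{\Theta_x^2}\le n_{\rm UB}.$$
Thus equation (6) is asymptotically never worse than equation (1), and the range $M$ has disappeared. It is also a lower bound, so its constant cannot be improved on any instance it covers.

Outside the structured setting, the same quantile governs the sample size up to an additive term that involves no inverse gap.

**Theorem 2** (Arbitrary sketches). Take any sketch and any $f$ whose surrogate has a unique maximizer. Let $R\ge1$ satisfy $\|P\|_\infty\le R\|P\|_2$ for all $P$ in the span of the functions $\Delta_x-\Theta_x$. For every $\epsilon>0$ and $\delta\le1/4$,
$$\big|\sqrt{n^*(\delta)}-q(\delta)\big|\le\epsilon\,q(\delta)+C_\epsilon R^2\sqrt L .$$

*Proof.* Let the coordinates of $X$ be an orthonormal basis of this span. Then $|X|\le R$ and the dimension is at most $R^2$. Hence $\mathbb E\langle X,u\rangle^4\le R^2$ for unit $u$, $|\langle X,X'\rangle|\le R^2$, and $\mathbb E\langle X,X'\rangle^3\le R^4$. Proposition 1 applies with $C_0=1$ and $\Lambda=\Lambda_0R^4$. Since $Z$ is standard Gaussian, (G1) gives $\mathbb Eh(\xi)+\ell\sqrt L\le Cq(\delta)$. ∎

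### The exact effect of thresholding

Thresholding at a fixed level $t$ replaces $f$ by $T_tf=f\,\mathbf 1\{f\ge t\}$, to which the results above apply. We compute its effect for the single rule "1".

**Proposition 2.** Let $f(x)=\sum_ix_i$, use the $k$-uplet sketch, fix $\delta$, and put $\kappa_k=k^{-2}\sum_{i,j=1}^k2^{k-1-|i-j|}$. Without thresholding,
$$n^*(\delta)\sim2\kappa_k\,N^2\ln N .$$
If the threshold keeps a fraction of the strings tending to $\alpha\in(0,1)$, then the sketch preserves the maximum for large $N$, and
$$n^*(\delta)\sim2\kappa_k\,\frac{\alpha}{\varphi(z(\alpha))^2}\,N\ln N .$$

*Proof.* See the Supplementary Information, Section 3. ∎

On this objective, thresholding saves a factor of order $N$. The best fraction is $\alpha\approx0.27$, the same optimum as in Kelley's rule for selecting extreme groups [10]. The value $\alpha=0.15$ used in Ref. [1] costs about 12% more. A similar $N\ln N$ scaling appears in population-sizing models for evolutionary algorithms [11].

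### Specific case: Compressible objectives

For a compressible objective, a word $y\in\{0,1\}^k$ and an interval $W$ of length $k$, put
$$\phi(y)=2^{-k}\big(\mathbb E[f\mid s_W=y]-\mathbb Ef\big).$$
Only the matches overlapping $W$ contribute. Hence $\phi$ depends on neither $N$ nor $W$, once $W$ is far enough from both ends.

Call a periodic string in $\{0,1\}^{\mathbb Z}$ *optimal* if it maximizes the average of $\phi$ over its windows. Let $m\in\{1,2,\dots,\infty\}$ be the number of optimal periodic strings, distinct shifts being counted separately.

**Theorem 3.** Fix the rules and $k$, and let $N\to\infty$ along instances whose surrogate has a unique maximizer. For all structured sketches of order $k$, balanced or not, equation (6) holds uniformly in $\delta$. For the $k$-uplet sketch,
$$n^*(\delta)\asymp\begin{cases}N^2(\ln N+L)&\text{if }m=1,\\ N^3L&\text{if }2\le m<\infty,\\ N^3(N+L)&\text{if }m=\infty,\end{cases}$$
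whereas $n_{\rm UB}\asymp N^3(N+L)$ in all three cases. The constants depend only on the rules and $k$.

*Proof.* Each bit changes $f$ by $O(1)$, so $\|f-\mathbb Ef\|_4=O(\sqrt N)$. Since the rewards are positive, $\mathbb Ef\sim\|f\|_2\asymp\|f\|_\infty\asymp N$.

Every linear combination of the $\Delta_x$ equals $fP$, where $P$ has mean zero and degree at most $k$. Bonami's inequality $\|P\|_4\le3^{k/2}\|P\|_2$ [12] gives $\|(f-\mathbb Ef)P\|_2\le C\sqrt N\|P\|_2$. Hence $\operatorname{Var}(fP)=(1+o(1))\|f\|_2^2\|P\|_2^2$, uniformly in $P$. The covariances of $\Gamma$ and $\Gamma^0$ are therefore comparable. By (G1) and (G3), $q(\delta)\asymp w+\rho\sqrt L$, and Theorem 1 yields equation (6).

*The gaps.* Take the $k$-uplet sketch, for which $d_i\asymp1$. We use the critical graph of max-plus algebra [13]. View a string as a walk whose vertices are words of length $k-1$ and whose edges are words of length $k$. Let $\lambda$ be the largest mean of $\phi$ on a cycle. Let $U(v)$ be the largest sum of $\phi-\lambda$ along a walk ending at $v$. Give an edge $y$ from $v$ to $v'$ the cost $\lambda-\phi(y)+U(v')-U(v)\ge0$. Summing along the walk,
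$$F(x)=\text{const}-\operatorname{cost}(x)+\beta(x),$$
where the boundary term $\beta$ takes values in a finite set independent of $N$.

Some string has cost zero. So $\operatorname{cost}(x^*)=O(1)$ and $\Theta_x=\operatorname{cost}(x)+O(1)$. Costs below a fixed bound take finitely many values. The gaps below $1$ thus lie in a finite set independent of $N$, and being positive, they satisfy $\Theta_x\ge c$.

Call an edge *critical* if it lies on a closed walk of cost zero, and let $D(x)$ count the non-critical steps of $x$. Between two uses of the same non-critical edge of cost zero, the walk must use an edge of positive cost. Hence $1+D(x)\asymp1+\operatorname{cost}(x)$, which gives
$$\Theta_x\asymp1+D(x),\qquad D(x^*)=O(1).\tag{7}$$
In particular, single flips have gaps of order one, and $\Theta_{\min}\asymp1$. Moreover $\max_x\|g^{x^*}-g^x\|_2^2\asymp N$, so $\nu^2\asymp N^3$, and $M=O(N^2)$. This proves the claim on $n_{\rm UB}$.

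The optimal periodic strings are the periodic walks along critical edges. If no vertex has two outgoing critical edges, these edges form disjoint cycles and $m<\infty$. Otherwise, two closed critical walks $\omega,\omega'$ leave some vertex by different edges. The distinct blocks $\omega\omega'$ and $\omega'\omega$ have equal length and can be concatenated freely, so $m=\infty$. By Lemma 1, it remains to estimate $\bar w$ and $\bar\rho$ using equation (7).

*Case $m=1$.* The only critical edge is a loop, so $|I_x|\le C(1+D(x))$. Hence $\bar\rho\le CN$ and $\bar w\le CN\,\mathbb E\max_i|\xi_i|\le CN\sqrt{\ln N}$. Single flips give matching lower bounds.

*Case $m\ge2$.* Two distinct optimal periodic strings differ on a positive fraction of the positions. One of them gives a string with $D(x)=0$ and $|I_x|\ge cN$. Therefore $\bar\rho\asymp N^{3/2}$.

If $m<\infty$, every $x$ splits into $O(1+D(x))$ pieces, each a single bit or a segment of an optimal periodic string. The same is true of $x^*$. So $I_x$ is a disjoint union of $O(1+D(x))$ arithmetic progressions whose difference is a fixed common period. By Doob's inequality, the largest value of $|\sum d_i\xi_i|$ over such progressions has mean $O(\sqrt N)$. Thus $\bar w=O(N^{3/2})$.

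If $m=\infty$, we can choose freely between the two blocks at $cN$ places while keeping $D(x)=0$. Each choice adds at least a positive constant to the expected maximum of $\sum_{i\in I_x}d_i\xi_i$. Hence $\bar w\ge cN^2$. Conversely, $\bar w\le CN\sum_i\mathbb E|\xi_i|\le CN^2$. ∎

The rule "1" has $m=1$. The rule "10", with $k\ge2$ and $N$ even, has $m=2$. In both examples the maximizer of $f$ maximizes every Walsh term, so the sketch preserves it. At fixed $\delta$, equation (1) overestimates the sample size by factors of order $N^2/\ln N$ and $N$, respectively.

## Discussion

Some hypothesis is needed for equation (6). If $f$ is the indicator of one string, a sample fails exactly when it misses that string. At fixed $\delta$, this gives $n^*(\delta)\sim2^NL$, while $q(\delta)^2=(2^N-1)z(\delta)^2$.

Theorem 1 is asymptotic in $N$, and makes no numerical prediction at the size $N=20$ simulated in Ref. [1]. Theorem 2 holds for all $N$, but its additive term can exceed the bound (1). Like the theorem they sharpen, our results concern Problem II. They do not decide whether $F$ and $f$ share their maximizer, and they are not lower bounds for other algorithms.

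## Conclusion

We identified the sample size of Problem II, including its leading constant, for structured sketches and regular objectives. For compressible objectives and $k$-uplet sketches, its order is decided by the number of optimal periodic strings. Extending the analysis to degenerate maxima and to later iterations of matching pursuit remains open.

## Supplementary Information

### 1. Gaussian comparison

We combine Lindeberg's replacement method with the Hermite expansion of a smoothed law, a standard way to exploit matching moments (see, e.g., [14]).

Define the Hermite tensors by $e^{\langle v,y\rangle-|v|^2/2}=\sum_j\langle v^{\otimes j},H_j(y)\rangle/j!$. For a symmetric tensor $T$ of order $j$, let $\|T\|$ be its Euclidean norm. Let $\|T\|_{\rm inj}$ be the supremum of $\langle T,y_1\otimes\dots\otimes y_j\rangle$ over unit vectors. For $p\ge2$,
$$\|\langle T,H_j(\xi)\rangle\|_p\le p^{j/2}\sqrt{j!}\,\|T\|,\tag{S1}$$
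$$\|\langle T,H_j(\xi)\rangle\|_p\le C_j\big(p^{(j-1)/2}\|T\|+p^{j/2}\|T\|_{\rm inj}\big).\tag{S2}$$
The first inequality is Gaussian hypercontractivity [12]. The second follows from Latała's theorem [15] in the form of [16, Theorem 1.3]. That theorem bounds the left side by $C_j\sum_{\mathcal J}p^{|\mathcal J|/2}\|T\|_{\mathcal J}$, summed over the partitions $\mathcal J$ of $\{1,\dots,j\}$. Every partition norm is at most $\|T\|$, and the finest partition gives $\|T\|_{\rm inj}$.

*Proof of Proposition 1.* Let $\sigma\in(0,1/10]$, to be chosen in Step 3 from $\epsilon$ and $C_0$. For $n\ge n_0$, put $p=L/\sigma$ and $\tau=1/(\sigma\sqrt n)$. In Steps 1 and 2, constants depend only on $\sigma$ and $C_0$, and $\Lambda_0$ is large in terms of them. We have
$$\Lambda/n\le1/\Lambda_0,\qquad p/n\le C/\Lambda.\tag{S3}$$

**Step 1: one summand.** For $V\in\{X,Z\}$ independent of $\xi$, the density of $\xi+\tau V$ relative to the law of $\xi$ is
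$$\psi_V(y)=\mathbb E\,e^{\tau\langle V,y\rangle-\tau^2|V|^2/2}=\sum_{j\ge0}\frac{\tau^j}{j!}\langle\mathbb EV^{\otimes j},H_j(y)\rangle .$$
Hypercontractivity gives $\|\langle Z,Z'\rangle\|_j\le j\|\langle Z,Z'\rangle\|_2=j\|\langle X,X'\rangle\|_2$. Together with (b) and $j^j\le e^jj!$, this yields, for both choices of $V$,
$$\|\mathbb EV^{\otimes j}\|^2\le\mathbb E|\langle V,V'\rangle|^j\le j!\,(C\sqrt\Lambda)^j.\tag{S4}$$
In particular $\|\psi_V\|_2^2=\mathbb Ee^{\tau^2\langle V,V'\rangle}$ is finite, which justifies the expansion.

By (S1), the term of order $j$ has $L^p$ norm at most $\beta^{j/2}$, where $\beta=Cp\sqrt\Lambda/n\le C\Lambda^{-1/2}$. The term of order one vanishes, so
$$\|\psi_V-1\|_p\le2\beta\le1/(2e).\tag{S5}$$

In $\psi_X-\psi_Z$, the terms of order at most two cancel. Those of order at least five contribute at most $4\beta^{5/2}\le C(p/n)\Lambda^{-1/4}$. For the remaining two, let $T_j=\mathbb EX^{\otimes j}-\mathbb EZ^{\otimes j}$. By (c), (S4), (a) and Hölder's inequality,
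$$\|T_3\|\le C\Lambda^{1/2},\quad\|T_4\|\le C\Lambda,\quad\|T_3\|_{\rm inj}\le C\Lambda^{3/8},\quad\|T_4\|_{\rm inj}\le C\Lambda^{1/2}.$$
By (S2), orders three and four contribute at most
$$C\,\frac pn\Big(\sqrt{\frac\Lambda n}+\sqrt{\frac pn}\,\Lambda^{3/8}+\sqrt{\frac{p\Lambda}n}\sqrt{\frac\Lambda n}+\frac pn\Lambda^{1/2}\Big).$$
Using (S3), we conclude that
$$\|\psi_X-\psi_Z\|_p\le C\Lambda_0^{-1/8}\,p/n.\tag{S6}$$

**Step 2: replacement with relative error.** Fix a Borel set $\Omega$. Let $U_i$ be $n^{-1/2}$ times the sum of $i$ copies of $X$ and $n-i$ copies of $Z$. Define $U_i^-$ in the same way with $i-1$ copies of $X$ and $n-i$ copies of $Z$. All copies are independent of each other and of $\xi$. Put
$$a_i=P(U_i+\sigma\xi\in\Omega)+e^{-p},\qquad r_i=P(U_i^-+\sigma\xi\in\Omega)+e^{-p}.$$
Every $r\in[0,1]$ satisfies $r^{1-1/p}\le e(r+e^{-p})$. So Hölder's inequality gives, for any function $\psi$,
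$$\big|\mathbb E[\mathbf 1_\Omega(U_i^-+\sigma\xi)\,\psi(\xi)]\big|\le e\,r_i\|\psi\|_p .$$
With $\psi=\psi_X-1$ and $\psi=\psi_Z-1$, equation (S5) shows that $a_i\ge r_i/2$ and $a_{i-1}\ge r_i/2$. With $\psi=\psi_X-\psi_Z$, we then get $|\ln(a_i/a_{i-1})|\le2e\|\psi_X-\psi_Z\|_p$. Summing over $i$ and using (S6),
$$\Big|\ln\frac{P(Z_n+\sigma\xi\in\Omega)+e^{-p}}{P(Z+\sigma\xi\in\Omega)+e^{-p}}\Big|\le C\Lambda_0^{-1/8}p\le\sigma L.\tag{S7}$$

**Step 3: removing the smoothing.** Let $\mu=\mathbb Eh(\xi)+\ell\sqrt{2p}$. By (G1), $P(h(\pm\xi)>\mu)\le e^{-p}=\delta^{1/\sigma}$. Let $V_1,V_2$ denote $Z_n,Z$ in either order. Subadditivity of $h$ and (S7) give, for every $r$,
$$\begin{aligned}P(h(V_1)>r+2\sigma\mu)&\le P(h(V_1+\sigma\xi)>r+\sigma\mu)+e^{-p}\\&\le\delta^{-\sigma}\big(P(h(V_2+\sigma\xi)>r+\sigma\mu)+e^{-p}\big)\\&\le\delta^{-\sigma}\big(P(h(V_2)>r)+2\delta^{1/\sigma}\big).\end{aligned}$$
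For $\delta\le1/4$ and $\sigma\le1/10$, we have $\delta^\sigma+2\delta^{1/\sigma-1-\sigma}\le1$. It follows that
$$Q_{h(Z)}(\delta^{1-2\sigma})-2\sigma\mu\le Q_{h(Z_n)}(\delta)\le Q_{h(Z)}(\delta^{1+2\sigma})+2\sigma\mu .$$
The derivative of $u\mapsto z(e^{-u})$ is Mills' ratio at $z(e^{-u})$, which is $O(u^{-1/2})$ for $u\ge1$. By (G2) and (a), both outer quantiles are within $C\sqrt{C_0}\,\sigma\ell\sqrt L$ of $q(\delta)$, with $C$ absolute. Also $\sigma\mu=\sigma\mathbb Eh(\xi)+\ell\sqrt{2\sigma L}$. Choosing $\sigma$ small, we obtain for all $n\ge n_0$
$$|Q_{h(Z_n)}(\delta)-q(\delta)|\le\eta:=\epsilon\big(\mathbb Eh(\xi)+\ell\sqrt L\big).$$

**Step 4: the sample size.** By equation (3), every $n\ge n_0$ with $\sqrt n>q(\delta)+\eta$ has failure probability at most $\delta$. This proves the upper bound. Conversely, $n=\max(n^*(\delta),\lceil n_0\rceil)$ has failure probability at most $\delta$. Hence $\sqrt n\ge Q_{h(Z_n)}(\delta)\ge q(\delta)-\eta$, which proves the lower bound. ∎

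### 2. Geometry and moments of structured sketches

We use the representation (4), with $\|f\|_2=1$.

*Proof of Lemma 1.* The numbers $\bar w$, $w$ and $\mathbb Eh(\xi)$ are the Gaussian means of $h$ for the covariances
$$\operatorname{diag}(\mathbf 1_{|A|=1})\preceq\operatorname{diag}(b_A)\preceq I.$$
The numbers $\bar\rho$, $\rho$ and $\ell$ are the corresponding largest standard deviations. This gives the middle inequalities.

Let $\bar v_x$ be the restriction of $v_x$ to singletons. Its $i$-th entry is $-2d_i\chi_{\{i\}}(x^*)\mathbf 1\{i\in I_x\}$. Since $c_A^2/b_A\le c_Ad_i$ for $i\in A$, equation (2) gives
$$|v_x-v_{x'}|^2\le4\sum_{i:\,x_i\ne x'_i}d_i\sum_{A\ni i}c_A\le2^{k-1}|\bar v_x-\bar v_{x'}|^2 .$$
Taking $x'=x^*$ shows that $\ell\le C\bar\rho$. For $a\ge a'\ge0$, we deduce
$$|av_x-a'v_{x'}|\le C\big((a-a')|\bar v_x|+a'|\bar v_x-\bar v_{x'}|\big)\le2C\,|a\bar v_x-a'\bar v_{x'}|.$$
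The last step uses, in each coordinate, $|aj-a'j'|\ge\max\big((a-a')j,\ a'|j-j'|\big)$ for $j,j'\in\{0,1\}$. Taking the inverse gaps for $a$ and $a'$, (G3) gives $\mathbb Eh(\xi)\le C\bar w$.

Finally, let $J_i=\sum_{A\ni i,\,|A|\le k}\hat f(A)^2$. By Parseval's identity, $\sum_iJ_i\le k$, so at least half of the bits satisfy $J_i\le2k/N$. Flipping one such bit produces the gap
$$2\sum_{A\ni i}c_A\hat f(A)\chi_A(x^*)\le2^kd_i\sqrt{2k/N}.$$
The maximum defining $\bar w$ therefore contains at least $N/2$ independent Gaussians of standard deviation at least $c\sqrt N$. This proves both lower bounds. ∎

*Proof of Lemma 2.* Relabel the bits so that $d_1\ge\dots\ge d_N$. Then $b_A=c_A/d_{\max A}$, and equation (2) gives
$$\sum_{A:\,\max A=i}b_A\le2^{k-1}\qquad\text{for every }i.\tag{S8}$$
In particular $|Y|\le C\sqrt N$. Parseval's identity gives $|\mathbb EY|\le1$.

*Condition (a).* For unit $u$, we have $\langle Y,u\rangle=fP$ with $\deg P\le k$ and $\|P\|_2\le1$. Bonami's inequality gives $\|\langle Y,u\rangle\|_4\le3^{k/2}B$, and centering at most doubles this bound.

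*Condition (b).* We have $\langle Y(s),Y(s')\rangle=f(s)f(s')\sum_Ab_A\chi_A(s\oplus s')$. Grouped by $\max A$, the last sum is a martingale whose increments are bounded by (S8). Azuma's inequality yields $\|\langle Y,Y'\rangle\|_j\le C\sqrt{jN}$. Centering changes the inner product by at most $C\sqrt N$.

*Condition (c).* Expanding in coordinates,
$$\|\mathbb EY^{\otimes3}\|^2=\sum_S\widehat{f^3}(S)^2\sum_{A_1\triangle A_2\triangle A_3=S}b_{A_1}b_{A_2}b_{A_3}.$$
Fix $S$. Any two of the three sets determine the third, whose weight is at most $1$. Let $i$ be the largest element of their union.

- If $i$ lies in at least two of the sets, these two have the same maximum. Summing (S8) over $i$, such triples weigh at most $3\cdot4^{k-1}N$.
- If $i$ lies in exactly one set, then $i=\max S$. The choices for that set weigh at most $2^{k-1}$, and those for a second set at most $2^{k-1}N$. Such triples also weigh at most $3\cdot4^{k-1}N$.

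By Parseval's identity, $\|\mathbb EY^{\otimes3}\|^2\le CN\,\mathbb Ef^6\le CN$. Moreover $\|\mathbb EY^{\otimes2}\|=\|\langle Y,Y'\rangle\|_2\le C\sqrt N$. Therefore
$$\big(\mathbb E\langle X,X'\rangle^3\big)^{1/2}=\|\mathbb EX^{\otimes3}\|\le\|\mathbb EY^{\otimes3}\|+3\|\mathbb EY^{\otimes2}\|+2\le C\sqrt N.$$

*Equation (5).* Let $\Sigma$ be the covariance of $X$, and let $E=\Sigma-\operatorname{diag}(b_A)$. The matrix $E+\mathbb EY\,\mathbb EY^T$ has zero diagonal and off-diagonal entries $\sqrt{b_Ab_{A'}}\,\widehat{f^2}(A\triangle A')$.

Given $S\ne\emptyset$, fix $i\in S$. If $A\triangle A'=S$, one of the two sets contains $i$ and determines the other. For a balanced sketch, $\sum_{A\ni i}b_A\le2^{k-1}K$. By Parseval's identity, the Hilbert–Schmidt norm of $E$ is thus at most $(2^kK\,\mathbb Ef^4)^{1/2}+1\le C$.

Since $\pm E\preceq\eta^2I+\eta^{-2}E^2$, (G3) and the subadditivity of $h$ give
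$$|\mathbb Eh(Z)-w|\le\eta\,\mathbb Eh(\xi)+\eta^{-1}\mathbb Eh(E\xi)\le C(\eta w+\eta^{-1}\rho),$$
where we used $h(y)\le\ell|y|$ and Lemma 1. By (G1) and (a), $|q(\delta)-\mathbb Eh(Z)|\le C\rho\sqrt L$. This proves equation (5). ∎

### 3. Thresholding

*Proof of Proposition 2.* We may take $t$ to be an integer. By the central limit theorem, $t=N/2+(z(\alpha)+o(1))\sqrt N/2$. Let $\theta(j)=j\,\mathbf 1\{j\ge t\}$, with forward difference $\nabla\theta(j)=t\,\mathbf 1\{j=t-1\}+\mathbf 1\{j\ge t\}$. For $|A|=r$,
$$\widehat{T_tf}(A)=(-1/2)^r\,\mathbb E\,\nabla^r\theta\big(\operatorname{Bin}(N-r,1/2)\big).$$
For $r=1$, the de Moivre–Laplace theorem makes this $-(1+o(1))\sqrt N\varphi(z(\alpha))/2$. For $2\le r\le k$ it is $O(1)$, because consecutive binomial probabilities differ by $O(1/N)$. Also $\|T_tf\|_2^2\sim\alpha N^2/4$.

Normalize the sampled function in $L^2$, and let $-a$ be its coefficient on singletons. With thresholding, $a\sim\varphi(z(\alpha))/\sqrt{\alpha N}$. Without thresholding, $a\sim1/N$ and the higher coefficients vanish. In both cases the normalized function is bounded. By equation (2), with $x^*=1\dots1$ and uniformly in $x$,
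$$\Theta_x=(2+o(1))\,a\sum_{i\in I_x}d_i .$$
So the maximum is preserved. Moreover $aw\sim\mathbb E\max_x(V_x)_+$, where $V_x=\Gamma_x^0/(2\sum_{i\in I_x}d_i)$.

Call bit $i$ *interior* if $k\le i\le N-k+1$. For such a bit, $d_i=k2^{-k}$ and
$$\sum_{A\ni i}c_A^2=4^{-k}\sum_{W,W'\ni i}2^{|W\cap W'|-1}=\kappa_kd_i^2 .$$
Single flips of interior bits spaced $k$ apart give independent variables $V_x$ of variance $\kappa_k$. Hence $aw\ge(1-o(1))\sqrt{2\kappa_k\ln N}$.

If $|I_x|=j$, then $\operatorname{Var}V_x\le\kappa_k/j$ when all bits of $I_x$ are interior, and $\operatorname{Var}V_x\le C/j$ in general. In particular, $a\rho=O(1)$.

Split $I_x$ into clusters wherever two consecutive elements differ by at least $k$. No window meets two clusters, so the numerator and denominator of $V_x$ are additive over clusters. The maximum is therefore attained on a single cluster. There are at most $Nk^j$ clusters of size $j$, and at most $2k^j$ of them contain a non-interior bit. For $r$ larger than a constant,
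$$P\big(\max_xV_x>r\big)\le\sum_{j\ge1}k^j\big(Ne^{-jr^2/(2\kappa_k)}+2e^{-cjr^2}\big)\le C\big(Ne^{-r^2/(2\kappa_k)}+e^{-cr^2}\big).$$
Integrating over $r\ge\sqrt{2\kappa_k\ln N}$ gives the matching upper bound on $aw$.

Thus $w^2\sim2\kappa_k\ln N/a^2$ and $\rho=o(w)$. Corollary 1(ii) gives both formulas. ∎
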